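# Identifying Mixtures of Rasch Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the item parameters of a mixture of $k$ Rasch models are determined by the responses to $m$ binary items, with no restriction on the ability distribution of any class. We prove that $2k-1$ disjoint pairs of items that separate the classes are enough, and that $2k-2$ are not, however long the test is. For generic identifiability, we prove that for every $m\ge 40$ the mixture is generically identifiable if and only if
$$k(m-1)<\sum_{s=0}^m\max\left\{\binom ms-k,\ 0\right\}.$$
Thus $m$ items identify $(1-o(1))2^m/m$ classes. For shorter tests we give explicit bounds. For example, ten items generically identify 63 classes and cannot identify 66.

## 1 Introduction

Many data sets record a list of binary outcomes for each individual. Students answer test questions, patients report symptoms, and households make a purchase decision in each period.

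A standard model for such data is the *Rasch model* (Rasch, 1960), known in econometrics as the fixed effects logit. Each item has an easiness, each person has an ability, and the odds of a correct answer are their product. The item parameters can be recovered without any assumption on the distribution of abilities.

One vector of item parameters often fails to describe a whole population. The *Rasch mixture model* (Rost, 1990) divides the population into $k$ unobserved classes, each with its own item parameters and its own ability distribution. Such mixtures are used to detect solution strategies (Mislevy and Verhelst, 1990), examinees who run out of time (Bolt et al., 2002), and items that function differently across groups (Frick et al., 2015).

All of these uses interpret the item parameters of the classes, which makes sense only if they are *identifiable*. To our knowledge, no identifiability theorem is available for $k\ge2$ when abilities are unrestricted. The usual arguments for latent class models need the items to be independent within a class, and here the unknown ability ties all the items together. We address two questions.

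**Q1.** How different must the classes be for their item parameters to be identifiable?

**Q2.** How many classes can a test with $m$ items identify?

### 1.1 Our Contributions

A pair of items *separates* the classes if the relative easiness of the two items is different in every class. The following theorems answer Q1 in terms of such pairs.

**Theorems 1 and 2.** *Every mixture of $k$ Rasch models with $2k-1$ disjoint separating pairs is identifiable. For every $k\ge 2$ and $m\ge 4k-4$, some mixture with $2k-2$ disjoint separating pairs is not.*

For Q2 we ask for identifiability outside a set of measure zero. Define
$$\Delta(m,k)=\sum_{s=0}^m\max\left\{\binom ms-k,\ 0\right\}-k(m-1).$$

**Theorems 3 and 5.** *If $\Delta(m,k)<0$, almost no mixture is identifiable. For $m\ge40$, the model is generically identifiable if and only if $\Delta(m,k)>0$.*

The largest such $k$ is $(1-o(1))2^m/m$, because $\sum_s\min\{\binom ms,k\}=o(2^m)$ when $k\le 2^m/(m-1)$.

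We do not determine the exact threshold for $m<40$. Theorem 4 gives a sufficient condition for all $m\ge4$, with the following values.

| Number of items $m$ | 7 | 8 | 9 | 10 | 12 | 15 | 20 |
|---|---|---|---|---|---|---|---|
| Generically identifiable for $k\le$ | 5 | 15 | 31 | 63 | 217 | 1441 | 35893 |
| Non-identifiable for $k>$ | 11 | 19 | 35 | 65 | 218 | 1444 | 35899 |

### 1.2 Related Work and Discussions

One Rasch model with an unrestricted ability distribution is well understood (Cressie and Holland, 1983; Lindsay et al., 1991). It is sometimes also called a mixture Rasch model (Liese et al., 2019), and it is the case $k=1$ here.

For finite mixtures of product distributions, Allman et al. (2009) proved generic identifiability when $m\ge2\lceil\log_2k\rceil+1$. Tahmasebi et al. (2018) proved identifiability from $2k-1$ separating variables, extending the binomial case of Teicher (1963). Fang et al. (2019) and Gu and Xu (2020) treated restricted latent class models. These results concern finitely many latent states, whereas each of our classes may contain a continuum of abilities.

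Our starting point is the analysis of Plackett-Luce mixtures by Zhao, Piech and Xia (2016). They use the independence of rankings of disjoint sets to apply Kruskal's theorem, and then use a second partition to recover the scales lost between the sets. The same structure is present in the Rasch model. Given that exactly one item is solved in each of several disjoint pairs, the ability cancels and the pairs become independent Plackett-Luce comparisons. This leads to Theorem 2. Theorem 1 adapts their divided-difference construction.

Splitting pairs into three groups reaches only about $2^{m/4}$ classes. To reach the exact threshold we develop another step of their proof, which certifies generic rank with nearly deterministic components. We apply it to tangent spaces, as in the tropical method of Draisma (2008). Our main new device is a component that is deterministic except for one tie between two items. It supplies a free parameter that affects a single total score, and many such parameters together remove the slack from the dimension count.

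We use two uniqueness criteria from algebraic geometry (Chiantini and Ciliberto, 2002, 2006; Massarenti and Mella, 2024). Lemma 2 is a version of the stationarity argument of Ådlandsvik (1988) and Taveira Blomenhofer and Casarotti (2023). Lemma 5 is a degenerate, positive form of the elliptic curve example of Bocci and Chiantini (2013). The varieties belonging to one fixed score were studied by Alexandr et al. (2023).

## 2 Preliminaries

A *response* is the set $S\subseteq[m]$ of correctly answered items, and its *score* is $|S|$. We write $N_s=\binom ms$ and $\theta^S=\prod_{i\in S}\theta_i$.

**Definition 1 (Rasch model).** The item vector is $\theta\in\mathbb R_{>0}^m$, normalized by $\theta_m=1$. A person with ability $z>0$ gives the response $S$ with probability $z^{|S|}\theta^S/\prod_i(1+z\theta_i)$.

Suppose class $r$ has proportion $\alpha_r>0$, item vector $\theta_r$ and ability distribution $G_r$. Put
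$$w_{r,s}=\alpha_r\int \frac{z^s}{\prod_i(1+z\theta_{r,i})}\,dG_r(z),\qquad 0\le s\le m.$$
Up to scale, $w_r$ ranges over the moment vectors of nonzero positive measures on $(0,\infty)$. These form a convex cone with nonempty interior that does not depend on $\theta_r$. Rost's conditional formulation instead gives each class an arbitrary score distribution, so that $w_r$ ranges over $\mathbb R_{>0}^{m+1}$. We let $\mathcal W$ denote either cone. All results hold for both.

**Definition 2 ($k$-RM).** A parameter of the mixture of $k$ Rasch models consists of distinct item vectors $\theta_1,\dots,\theta_k$ and weights $w_1,\dots,w_k\in\mathcal W$. Its distribution is
$$P(S)=\sum_{r=1}^k w_{r,|S|}\,\theta_r^S. \tag{1}$$

Since (1) is homogeneous in the weights, we omit the constraint $\sum_SP(S)=1$.

**Definition 3 (Identifiability).** A parameter is *identifiable* if every parameter with at most $k$ classes and the same distribution has the same set of item vectors. The $k$-RM is *generically identifiable* if Lebesgue-almost every parameter is identifiable.

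Generic identifiability passes from $k$ classes to $k-1$. Indeed, adding the same new class to two indistinguishable mixtures leaves them indistinguishable, and Fubini's theorem applies.

Let $V_s$ be the complex vector space with basis $\{e_S:|S|=s\}$, which we call *slice* $s$. Put $v_s(\theta)=\sum_{|S|=s}\theta^Se_S$. Then (1) reads
$$P_s=\sum_r w_{r,s}\,v_s(\theta_r),\qquad 0\le s\le m.$$

The word *general* means outside a proper algebraic subset. Distinct monomials are linearly independent, so a general $v_s(\theta)$ avoids any given proper subspace. In particular, $k$ general vectors $v_s(\theta_r)$ have rank $\min\{k,N_s\}$.

Once the item vectors are known, the weights of score $s$ are therefore generically determined exactly when $k\le N_s$. For $k\ge2$ this fails at the scores $0$ and $m$, which is why Definition 3 concerns the item vectors.

## 3 Identifiability of Rasch Mixture Models

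A pair $\{a,b\}$ is *separating* if the $k$ ratios $\theta_{r,a}/\theta_{r,b}$ are distinct. For a family $C$ of disjoint pairs, let $\pi_C(\theta)=\bigotimes_{\{a,b\}\in C}(\theta_a,\theta_b)$.

**Lemma 1.** *Let $R$ be a set of items disjoint from the pairs in $C$. The probabilities of the responses that consist of $R$ and one item from each pair form the tensor*
$$\sum_r w_{r,|C|+|R|}\,\theta_r^R\,\pi_C(\theta_r). \tag{2}$$
*If $C$ consists of $k-1$ separating pairs, then $\pi_C(\theta_1),\dots,\pi_C(\theta_k)$ are linearly independent.*

**Proof.** All these responses have the same score, so (2) follows from (1). Fix $r$ and match the $k-1$ pairs with the other classes. For each pair, choose a nonzero linear form on $\mathbb R^2$ that vanishes on the vector of its matched class. The tensor product of these forms vanishes on $\pi_C(\theta_q)$ exactly when $q\neq r$. ∎

**Theorem 1.** *For any $k\ge2$ and $m\ge4k-4$, the $k$-RM has a non-identifiable parameter with $2k-2$ disjoint separating pairs.*

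**Proof.** Take $0<x_1<\dots<x_{2k}$. Let $\theta_r$ have its first $2k-2$ entries equal to $x_r$ and the others equal to $1$. Pairing each of the first $2k-2$ items with a different later item gives the separating pairs.

Let $\beta_r=1/\prod_{q\ne r}(x_r-x_q)$. By Lagrange interpolation, $\sum_r\beta_rx_r^j=0$ for $0\le j\le2k-2$. Hence $\sum_r\beta_r\theta_r^S=0$ for every $S$.

The signs of the $\beta_r$ alternate. Fix $w\in\mathcal W$ and give class $r$ the weights $|\beta_r|w$. The $k$ odd classes and the $k$ even classes then have the same distribution. ∎

**Theorem 2.** *For any $k\ge 2$, every parameter of the $k$-RM with $2k-1$ disjoint separating pairs is identifiable.*

**Proof.** The Kruskal rank of a matrix is the largest $j$ such that any $j$ columns are independent. Kruskal (1977) proved that if the three factor matrices of a sum of $k$ rank-one tensors have Kruskal ranks totalling at least $2k+2$, then the sum has rank $k$ and its terms are unique.

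Apply (2) to all $2k-1$ pairs with $R=\emptyset$. Group the pairs into families of sizes $k-1$, $k-1$ and $1$. By Lemma 1 the Kruskal ranks are $k$, $k$ and $2$. So any parameter $(\theta',w')$ with at most $k$ classes and the same distribution has exactly $k$ classes. After relabeling, $\theta'_r$ and $\theta_r$ are proportional on each pair.

It remains to compare items that are not paired with each other. Given two items, choose a family $C$ of $k-1$ of the pairs that avoids both. This is possible because $2k-3\ge k-1$. Write $\pi_C(\theta'_r)=\gamma_r\pi_C(\theta_r)$. For each item $i$ outside $C$, equation (2) with $R=\{i\}$ and the independence in Lemma 1 give
$$w_{r,k}\,\theta_{r,i}=\gamma_r\,w'_{r,k}\,\theta'_{r,i}.$$
Thus $\theta'_{r,i}/\theta_{r,i}$ is the same for the two given items. Since they were arbitrary, the normalization gives $\theta'_r=\theta_r$. ∎

## 4 Generic Identifiability of Rasch Mixture Models

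**Theorem 3.** *If $\Delta(m,k)<0$, then almost every parameter of the $k$-RM is non-identifiable.*

**Proof.** Let $I=\{s:N_s>k\}$. Consider the polynomial map from the item vectors and the weights with scores in $I$ to $(P_s)_{s\in I}$. The dimension of its source exceeds that of its target by $-\Delta(m,k)$.

At almost every parameter the weights are interior to $\mathcal W$, this map has locally constant rank, and the vectors $v_s(\theta_r)$ have rank $\min\{k,N_s\}$ for every $s$. The fiber through such a parameter contains a curve. The item vectors vary along the curve, because they and $P_s$ determine the weights of each score $s\in I$.

For $s\notin I$ the vectors $v_s(\theta_r)$ span $V_s$. A small change in the weights of these scores therefore keeps $P_s$ fixed as well. ∎

### 4.1 Tangent Spaces

Fix a nonempty set $I\subseteq\{1,\dots,m-1\}$. Put
$$d=|I|,\qquad n=m-1+d,\qquad c=\lfloor m/2\rfloor,\qquad V=\bigoplus_{s\in I}V_s.$$
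Let $X\subseteq V$ be the closure of the set of points $x(\theta,w)=\sum_{s\in I}w_sv_s(\theta)$, where all parameters are nonzero complex numbers. It is an irreducible cone of dimension $n$ that spans $V$. The points $x(\theta,w)$ form a dense torus orbit, so they are smooth.

For $u\in\mathbb C^m$, write $u(S)=\sum_{i\in S}u_i$ and
$$D_uv_s(\theta)=\sum_{|S|=s}u(S)\theta^Se_S,\qquad T_s(\theta)=\{D_uv_s(\theta):u\in\mathbb C^m\}.$$
The space $T_s(\theta)$ has dimension $m$, and constant vectors $u$ give the multiples of $v_s(\theta)$. The tangent space of $X$ at $x=x(\theta,w)$ is
$$T(x)=\operatorname{span}\{v_s(\theta):s\in I\}+\Big\{\sum_{s\in I}w_sD_uv_s(\theta):u\in\mathbb C^m\Big\}.\tag{3}$$

A linear form $\ell$ on $V$ is *nodal at $x$* if it vanishes on $T(x)$ and its restriction to the projective variety $\mathbb P(X)$ has a nonsingular Hessian at $[x]$. We call $X$ *$k$-identifiable* if the sum of $k$ general points of $X$ has no other expression as a sum of at most $k$ points of $X$, up to order.

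If $X$ is $k$-identifiable, then the $k$-RM is generically identifiable. This is because $x(\theta,w)$ determines $\theta$, and a proper algebraic subset meets the real parameters in a null set.

We use three published results. The first two are stated in terms of tangent spaces by means of Terracini's lemma.

**Fact A** (Chiantini and Ciliberto, 2002, 2006). If the tangent spaces at $k$ general points are linearly independent and some linear form is nodal at all $k$ points, then $X$ is $k$-identifiable.

**Fact B** (Massarenti and Mella, 2024). If the Gauss map of $\mathbb P(X)$ is generically finite and the tangent spaces at $k+1$ general points are linearly independent, then $X$ is $k$-identifiable.

**Fact C** (Rado, 1942). Finitely many subspaces $\Lambda_g$ of a vector space have linearly independent representatives if and only if $\dim\sum_{g\in J}\Lambda_g\ge|J|$ for every set $J$ of indices.

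**Lemma 2.** *Let $1\le s\le m-1$.*

*(a) If $(j-1)m+\binom m2<N_s$, then $j$ general spaces $T_s(\theta)$ are linearly independent.*

*(b) Let $L\subseteq V_s$ be any subspace and let $\lambda\ge\max\{m,\dim L\}$ be an integer. Suppose $h\ge\lambda m$ and $\dim L+jm+h\le N_s$. Then $L$, $j$ general spaces $T_s(\theta)$, and $h$ general lines $\mathbb Cv_s(\theta)$ are linearly independent.*

**Proof.** Let $A_i=A(\theta_1,\dots,\theta_i)=T_s(\theta_1)+\dots+T_s(\theta_i)$. For a fixed subspace $L$, let $\delta_i$ be the general value of $\dim(L\cap A_i)$. We first show that
$$\delta_i=\delta_{i+1}>0\quad\Longrightarrow\quad A_i=V_s\text{ for general }\theta_1,\dots,\theta_i.\tag{4}$$

Under the hypothesis, a general sequence $\theta_1,\dots,\theta_{2i}$ satisfies
$$L\cap A(\theta_1,\dots,\theta_i)=L\cap A(\theta_1,\dots,\theta_{i+1})=L\cap A(\theta_2,\dots,\theta_{i+1})=\dots=L\cap A(\theta_{i+1},\dots,\theta_{2i}).$$
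Fixing the first $i$ vectors, we obtain a nonzero vector that lies in a general $A_i$.

The vectors with this property form a subspace. It is invariant under permutations of the items and under the torus action $e_S\mapsto\theta^Se_S$. The characters $\theta^S$ are distinct and are permuted transitively, so this subspace is all of $V_s$. This proves (4).

(a) Take $L=T_s(1,\dots,1)$. By torus invariance, $\dim A_{i+1}-\dim A_i=m-\delta_i$. If the sum $A_j$ is not direct, then $\delta_i>0$ for some $i\le j-1$. By (4), the increments from that point on are at most $m-1,m-2,\dots$ until $V_s$ is filled. Hence $N_s\le(j-1)m+\binom m2$.

(b) The sum $A_j$ is direct by (a). If $\delta_j>0$, then (4) and $\delta_i\le\lambda$ give $A_{j+\lambda-1}=V_s$. This implies $N_s<jm+h$, a contradiction. So $L\cap A_j=0$, and each of the $h$ general lines adds one dimension. ∎

Let $O_s(\theta)$ be the space of vectors $\sum_{|S|=s}f(1_S)\theta^Se_S$, where $f$ is a polynomial of degree at most two and $1_S$ is the indicator vector of $S$. It contains $T_s(\theta)$ and has dimension at most $m^2$. Whether $\ell$ is nodal at $x(\theta,w)$ depends only on its restriction to $\bigoplus_sO_s(\theta)$.

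**Lemma 3.** *If $m\ge4$ and $c\in I$, then for every point $x(\theta,w)$ some linear form is nodal there.*

**Proof.** Describe $\ell$ by the numbers $\mu(S)=\ell(e_S)\theta^S$, and put
$$g_s=\sum_{|S|=s}\mu(S)1_S,\qquad H_s=\sum_{|S|=s}\mu(S)1_S1_S^\top.$$
By (3), $\ell$ vanishes on $T(x)$ exactly when every $g_s$ is orthogonal to $\mathbf 1$ and $\sum_sw_sg_s=0$. The vectors $g_s$ can be prescribed freely, since the indicators in each slice span $\mathbb C^m$.

Use the coordinates $\log\theta_i$ for $i<m$ and $w_s$ for $s\ne c$. The Hessian is
$$\begin{pmatrix}\sum_sw_sH_s&B\\B^\top&0\end{pmatrix},$$
where $B$ has the columns $g_s$ for $s\ne c$, and the item index $m$ is deleted throughout. It is nonsingular if $B$ has full column rank and $\sum_sw_sH_s$ is nondegenerate on $\ker B^\top$.

Let $H^*$ be the real symmetric circulant matrix with eigenvalue $0$ at frequency $0$, eigenvalue $-(m-3)/2$ at frequencies $\pm1$, and eigenvalue $1$ elsewhere. Its diagonal is zero and its kernel is spanned by $\mathbf 1$. Take the $g_s$ with $s\neq c$ from an orthonormal eigenbasis of $H^*$ on $\mathbf 1^\perp$, and solve for $g_c$. Then $B$ has full column rank and $H^*$ is nondegenerate on $\ker B^\top$.

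The functions $S\mapsto 1\{i,j\in S\}$ for $i<j$ are linearly independent on slice $c$, because $2\le c\le m-2$ (Gottlieb, 1966). So some $\mu^*$ on slice $c$ has the off-diagonal entries of $H^*$ as its mixed second moments. The off-diagonal row sums are $c-1$ times the first moments, so the first moments vanish. Hence the second moment matrix of $\mu^*$ is exactly $H^*$.

Adding a large multiple of $\mu^*$ to $\mu$ leaves every $g_s$ unchanged and makes the Hessian nonsingular. ∎

**Lemma 4.** *The following $n$-dimensional subspaces are limits of tangent spaces of $X$.*

*(a) For $t\in I$ and any $\theta$, the* slice limit of type $t$:
$$T_t(\theta)\oplus\bigoplus_{s\ne t}\mathbb Cv_s(\theta).$$

*(b) For $s,t\in I$ with $|s-t|\ge2$ and any $z\ne0$, the* edge limit of type $t$. *It is spanned by the* edge vector $e_{[s]}+z\,e_{[s-1]\cup\{s+1\}}$ *and by $n-1$ basis vectors that do not depend on $z$. Of these, $m$ lie in slice $t$ and one lies in each slice other than $s$ and $t$.*

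*The same holds after any permutation of the items.*

**Proof.** For (a), let $w_t=1$ and let the other weights tend to zero in (3).

For (b), take the subspace in (a), which is unchanged by rescaling $\theta$. Set $\theta_i=\varepsilon^i$ for $i\ne s+1$ and $\theta_{s+1}=z\varepsilon^s$, and let $\varepsilon\to0$. After normalization, $v_\sigma(\theta)$ tends to $e_{[\sigma]}$ for $\sigma\ne s$, and $v_s(\theta)$ tends to the edge vector.

The space $T_t(\theta)$ contains $\sum_Sf(S)\theta^Se_S$ for each of the following $m$ functions $f$:

- $f=1$, with leading set $[t]$;
- $f=1\{i\notin S\}$ for $i\le t$, with leading set $[t+1]\setminus\{i\}$;
- $f=1\{j\in S\}$ for $j\ge t+2$, with leading set $[t-1]\cup\{j\}$.

The leading set is the set in the support of $f$ with the lowest power of $\varepsilon$. It is unique because $s\notin\{t-1,t,t+1\}$. These $m$ sets are distinct, so $T_t(\theta)$ tends to the span of their basis vectors. ∎

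### 4.2 Tests of Any Length

**Theorem 4.** *Let $m\ge4$ and $K=k+1$. The $k$-RM is generically identifiable if*
$$\sum_{s:\,N_s>K}\min\left\{\left\lfloor\frac{N_s-K}{m-1}\right\rfloor,\ \max\left\{1,\left\lceil\frac{N_s-\binom m2}{m}\right\rceil\right\}\right\}\ \ge\ K.$$

**Proof.** Let $I=\{s:N_s>K\}$. Choose integers $j_s\ge0$, each at most the corresponding summand, with $\sum_sj_s=K$. Take $j_s$ general slice limits of type $s$ for each $s$.

Their sum splits over the slices. Slice $s$ receives $j_s$ spaces $T_s(\theta)$ and $K-j_s$ lines. These are independent by Lemma 2(a) and the inequality $j_s(m-1)+K\le N_s$. Independence is an open condition, so $K$ general tangent spaces are independent.

By Lemma 3 the second fundamental form contains a nonsingular quadric, so the Gauss map is generically finite. Fact B completes the proof. ∎

### 4.3 The Exact Threshold

For the boundary case $\Delta=0$ we need two indistinguishable mixtures, one of which has independent tangent spaces.

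**Lemma 5.** *Let $m\ge12$. There are ten distinct item vectors $\theta_1,\dots,\theta_5,\theta_1',\dots,\theta_5'$ with $\sum_r\theta_r^S=\sum_r(\theta_r')^S$ for all $S$, such that $T_s(\theta_1),\dots,T_s(\theta_5)$ are linearly independent for $6\le s\le m-6$.*

**Proof.** Identify each vertex $(\xi_1,\dots,\xi_5)$ of the cube $\{1,3\}^5$ with the tensor $\bigotimes_i(1,\xi_i)$. These 32 tensors form a basis of $(\mathbb C^2)^{\otimes5}$.

Write $p^{(j)}$ for the vertex $p$ with coordinate $j$ flipped, reading $j$ modulo 5. The rule $p_a=p_{a-1}^{(a)}$, starting from $p_0=(1,\dots,1)$, defines a cycle of length ten. Let $\theta_r$ be the midpoint of $p_{2r}p_{2r+1}$ and $\theta'_r$ the midpoint of $p_{2r-1}p_{2r}$, each padded with $m-5$ ones. The tensor of a midpoint is the average of the tensors of its endpoints. Both families therefore sum to $\frac12\sum_ap_a$, which proves the identity.

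Put $r_a=p_{a-1}^{(a+1)}=p_{a+1}^{(a)}$ and $o_a=p_a^{(a+3)}$. The thirty vertices $p_a,r_a,o_a$ are distinct, because Hamming distance agrees with distance along the cycle. At the midpoint $\theta$ of $p_ap_{a+1}$, the tensors $(f(y)\theta^y)_{y\in\{0,1\}^5}$ with $f$ affine are spanned by
$$p_a,\quad p_{a+1},\quad r_a+p_{a-1},\quad r_{a+1}+p_{a+2},\quad o_a+r_{a+2},\quad o_{a+1}+r_{a-1}.$$
As $a$ runs over the even residues, these thirty vectors form a triangular system in the order $p,r,o$. Hence, for affine functions $f_r$,
$$\sum_{r=1}^5f_r(y)\theta_r^y=0\text{ on }\{0,1\}^5\quad\Longrightarrow\quad f_1=\dots=f_5=0.\tag{5}$$

Now suppose $\sum_ru_r(S)\theta_r^S=0$ on slice $s$. Given distinct items $j,j'>5$, every pattern $y$ on the first five items extends to a response of score $s$ that contains $j$ but not $j'$. Exchanging $j$ for $j'$ and applying (5) gives $u_{r,j}=u_{r,j'}$. Call this common value $\gamma_r$. Then
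$$u_r(S)=s\gamma_r+\sum_{i\le5}(u_{r,i}-\gamma_r)y_i,$$
and (5) gives $u_r=0$. ∎

**Theorem 5.** *For any $m\ge40$, the $k$-RM is generically identifiable if and only if $\Delta(m,k)>0$.*

**Proof.** We replace almost all of the $k$ tangent spaces by slice limits, which nearly fill each slice. A few tangent spaces are kept intact to absorb the remainders modulo $m-1$. Edge limits then provide enough freedom to fill the remaining dimensions by Fact C.

**Reduction and counting.** The function $\Delta$ is strictly decreasing in $k$. By Theorem 3 and the monotonicity noted after Definition 3, we may assume $\Delta(m,k)\ge0\ge\Delta(m,k+1)$.

Take $I=\{s:N_s>k\}$ and write $\Delta=\Delta(m,k)$. Then
$$\dim V=kn+\Delta,\qquad 0\le\Delta\le n,\qquad \frac{2^m}{2m}-1\le k\le\frac{2^m}{m-1}.$$
Here we used $\Delta(m,k)-\Delta(m,k+1)=n$ and $\Delta(m,k+1)\ge2^m-2m(k+1)$.

For $m\ge40$ we have $2^m/\sqrt{2m+2}\le N_c\le2^m/7$, and $N_s\ge N_c/2$ when $|s-c|\le2$. It follows that
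$$k\ge m^6,\qquad N_s\ge2k\ \text{ for }|s-c|\le2,\qquad \frac{N_c}{m-1}\le\frac k3.\tag{6}$$
In particular, $\{c-2,\dots,c+2\}\subseteq I\subseteq\{6,\dots,m-6\}$ and $d\le m-11$.

Let $j_s=\lfloor(N_s-k-1)/(m-1)\rfloor$ for $s\in I\setminus\{c\}$, and let $j_c$ be the same expression minus 6. Define
$$\rho_s=N_s-k-(m-1)j_s,\qquad b=k-\sum_sj_s.$$
Then $1\le\rho_s\le m-1$ for $s\ne c$, and $6(m-1)<\rho_c\le7(m-1)$. Summing over $s$ gives
$$\sum_s\rho_s=\Delta+(m-1)b,\qquad\text{and hence}\qquad 5\le b\le d+6\le m-5.\tag{7}$$

We now choose $b$ tangent spaces and, for each $t\in I$, a total of $j_t$ limits of type $t$.

**The intact tangent spaces.** Fix an interior point $w$ of $\mathcal W$, and let $x_r=x(\theta_r,w)$ for $r\le b$.

- If $\Delta>0$, take any $\theta_1$ and put $U_s=O_s(\theta_1)+T_s(\theta_2)+\dots+T_s(\theta_b)$.
- If $\Delta=0$, take $\theta_1,\dots,\theta_5$ from Lemma 5 and put $U_s=T_s(\theta_1)+\dots+T_s(\theta_b)$.

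In both cases the remaining $\theta_r$ are general. By Lemma 2(b) with $\lambda=m^2$ and $h=m^3$, these sums are direct. Also $\dim U_s\le2m^2$. Let
$$Y_s=\bigoplus_{r\le b}T_s(\theta_r)\subseteq U_s,\qquad Y=\bigoplus_{r\le b}T(x_r)\subseteq\bigoplus_sY_s.$$

**The edge limits.** For each $s\in I$ take $M=2m^2$ edge limits with edge vector in slice $s$. They have type $c+2$ if $s\le c$, and type $c-2$ otherwise. By (6), $j_{c\pm2}\ge dM$, so this is allowed.

We choose them so that their basis vectors are all distinct and jointly independent of the $U_s$. First mark $\dim U_s$ coordinates of $V_s$ onto which $U_s$ projects injectively. Then choose the edge limits one at a time, using only unmarked coordinates and marking those used.

This is always possible. An edge limit involves $n+1\le2m$ coordinates, at most $m$ of them in any slice. So at most $2m^4$ coordinates of a slice are ever marked. Under a random permutation of the items, a new edge limit meets a marked coordinate with probability at most $4m^5/k<1$.

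For edge limit $g$, write its edge vector as $e_{S_g}+z_ge_{S'_g}$, leaving $z_g$ unspecified. Put $\Lambda_g=\operatorname{span}(e_{S_g},e_{S_g'})$. Let $B_s\subseteq V_s$ be the span of the other basis vectors that the edge limits contribute to slice $s$.

**The slice limits.** All remaining limits are general slice limits. Let $A_s$ be the component of their sum in slice $s$, and put
$$Q_s=V_s/(A_s+B_s),\qquad q_s=M+b+\rho_s.$$

**Claim 1.** *We have $\dim Q_s=q_s$. Let $E$ be the sum of one of $0$, $Y_s$, $U_s$ and any collection of the planes $\Lambda_g$ in slice $s$. Then the image of $E$ in $Q_s$ has dimension $\min\{\dim E,q_s\}$.*

**Proof.** Each of the $k-b$ limits contributes one dimension to slice $s$, and each limit of type $s$ contributes $m-1$ more. Leaving out the $M$ edge vectors, the dimensions of the summands of $A_s+B_s$ add up to
$$k-b+(m-1)j_s-M=N_s-q_s.$$

By (6), the number of general lines among the summands of $A_s$ is at least $k-b-dM-k/3\ge2m^5$. Choose $E'\subseteq E$ of dimension $\min\{\dim E,q_s\}$. Lemma 2(b) with $L=B_s\oplus E'$ and $\lambda=2m^4$ shows that $L$ and the summands of $A_s$ are independent.

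There are finitely many pairs $(s,E)$, so one general choice of the slice limits works for all of them. ∎

Let $Q=\bigoplus_sQ_s$. Since $\dim U_s\le q_s$, each $U_s$ embeds in $Q_s$, and so $Y$ embeds in $Q$. By (7), $\dim(Q/Y)=dM+\Delta$.

**Claim 2.** *For every nonempty set $J$ of edge limits, the image of $\sum_{g\in J}\Lambda_g$ in $Q/Y$ has dimension at least $|J|+\min\{1,\Delta\}$.*

**Proof.** Let $J_s$ consist of the members of $J$ with edge vector in slice $s$. Let $W=\bigoplus_sW_s$ be the image of $\sum_{g\in J}\Lambda_g$ in $Q$.

Call $s$ *light* if $2|J_s|+bm\le q_s$, and *heavy* otherwise. For light $s$, Claim 1 gives $\dim W_s=2|J_s|$ and $W_s\cap Y_s=0$. For heavy $s$, the inequality $M\ge bm+b+\rho_s$ gives $|J_s|\ge b+\rho_s$. Since also $|J_s|\le M$,
$$\dim W_s=\min\{2|J_s|,q_s\}\ge|J_s|+b+\rho_s.$$

If every slice is heavy, then (7) gives
$$\dim W-\dim Y\ge|J|+db+\sum_s\rho_s-bn=|J|+\Delta.$$

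Suppose instead that some slice is light, and consider an element $\sum_{r\le b}\tau_r$ of $W\cap Y$ with $\tau_r\in T(x_r)$. Its component in every light slice is zero. Since the sum $Y_s$ is direct, the same holds for each $\tau_r$.

By (3), the vector $u$ belonging to $\tau_r$ is then constant. So $\tau_r$ lies in the span of the $v_s(\theta_r)$ with $s$ heavy, and $\dim(W\cap Y)$ is at most $b$ times the number of heavy slices. Therefore
$$\dim W-\dim(W\cap Y)\ge|J|+\sum_{s\text{ light}}|J_s|+\sum_{s\text{ heavy}}\rho_s\ge|J|+1.\qquad∎$$

Let $\Sigma(z)$ be the sum of our $k$ subspaces when the edge parameters are $z=(z_g)$. By Claim 2 and Fact C, the edge vectors are independent in $Q/Y$ for general $z$. For such $z$ we have $\dim\Sigma(z)=kn$.

**Case 1: $\Delta>0$.** Let $\mathcal L$ be the space of linear forms that vanish on $Y$ and on every $A_s+B_s$. If $\ell\in\mathcal L$ is nonzero on all $e_{S_g}$ and $e_{S'_g}$, put
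$$z_g(\ell)=-\ell(e_{S_g})/\ell(e_{S'_g}).$$
Then $\ell$ vanishes on $\Sigma(z(\ell))$. Consider two Zariski-open conditions on $\ell\in\mathcal L$.

*Condition 1: $z(\ell)$ is defined and $\dim\Sigma(z(\ell))=kn$.* Claim 2 has a surplus of one, so Fact C still applies when any one plane $\Lambda_g$ is listed twice. For general $z$, therefore, no $\Lambda_g$ is contained in $\Sigma(z)$. A general form vanishing on $\Sigma(z)$ then has $z(\ell)=z$, and it satisfies the condition.

*Condition 2: $\ell$ is nodal at $x_1$.* The spaces $O_s(\theta_1),T_s(\theta_2),\dots,T_s(\theta_b)$ and $A_s+B_s$ are independent. So some $\ell\in\mathcal L$ agrees on $\bigoplus_sO_s(\theta_1)$ with the form from Lemma 3, and it satisfies the condition.

Both open sets are nonempty, so some $\ell$ satisfies both conditions. Keep $x_1,\dots,x_b$ fixed and approximate the other $k-b$ subspaces by tangent spaces, using Lemma 4. The sums are eventually direct and converge to $\Sigma(z(\ell))$. Their annihilators therefore contain forms converging to $\ell$, and these forms are eventually nodal at $x_1$.

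We have found $k$ points with independent tangent spaces and a form that vanishes on all these spaces and is nodal at the first point. This is a Zariski-open property of the $k$ points, because the annihilators form a vector bundle where the sum is direct.

By symmetry, for $k$ general points the same holds with any point in place of the first. A general form in the annihilator is then nodal at all $k$ points. By Fact A, the $k$-RM is generically identifiable.

**Case 2: $\Delta=0$.** Now $\Sigma(z)=V$ for general $z$. Approximating the limits by tangent spaces shows that
$$T(x_1)+\dots+T(x_k)=V$$
for our fixed $x_1,\dots,x_5$ and general $x_6,\dots,x_k$. Choose the latter with positive item vectors, distinct from each other and from the ten in Lemma 5, and with weights interior to $\mathcal W$.

We may also assume that the $v_s(\theta_r)$ span $V_s$ for each $s\notin I$. If $6\le s\le m-6$, the first five are independent and $N_s\le k$. Otherwise $N_s\le m^5\le k-5$.

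At the resulting parameter $\omega$, the map (1) to $\mathbb R^{2^m}$ is a submersion. Let $\omega'$ be obtained from $\omega$ by replacing $\theta_1,\dots,\theta_5$ with $\theta'_1,\dots,\theta'_5$. These five classes share the weights $w$, so $\omega$ and $\omega'$ have the same distribution by Lemma 5.

A submersion is an open map. Hence every parameter close enough to $\omega'$ has the same distribution as a parameter close to $\omega$, whose set of item vectors is different. An open set of parameters is therefore non-identifiable. ∎

## 5 Summary and Future Work

We have shown that the item parameters of a Rasch mixture can be identified without restricting the ability distributions. It suffices to have $2k-1$ disjoint separating pairs, and this number cannot be lowered. For $m\ge40$, generic identifiability holds exactly when $\Delta(m,k)>0$.

The main remaining question is the exact threshold for $m<40$. Only finitely many pairs $(m,k)$ are left undecided by Theorems 3 and 4, and some of them may be exceptions to the rule. It would also be useful to know how many respondents are needed to estimate the item parameters, and whether the same methods cover items with more than two response categories.

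## References

Ådlandsvik, B. (1988). Varieties with an extremal number of degenerate higher secant varieties. *J. Reine Angew. Math.* 392.

Alexandr, Y., Kileel, J., and Sturmfels, B. (2023). Moment varieties for mixtures of products. *Proc. ISSAC*.

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Bocci, C. and Chiantini, L. (2013). On the identifiability of binary Segre products. *J. Algebraic Geom.* 22.

Bolt, D. M., Cohen, A. S., and Wollack, J. A. (2002). Item parameter estimation under conditions of test speededness: Application of a mixture Rasch model with ordinal constraints. *J. Educ. Meas.* 39.

Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. *Trans. Amer. Math. Soc.* 354.

Chiantini, L. and Ciliberto, C. (2006). On the concept of $k$-secant order of a variety. *J. London Math. Soc.* 73.

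Cressie, N. and Holland, P. W. (1983). Characterizing the manifest probabilities of latent trait models. *Psychometrika* 48.

Draisma, J. (2008). A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212.

Fang, G., Liu, J., and Ying, Z. (2019). On the identifiability of diagnostic classification models. *Psychometrika* 84. arXiv:1706.01240.

Frick, H., Strobl, C., and Zeileis, A. (2015). Rasch mixture models for DIF detection: A comparison of old and new score specifications. *Educ. Psychol. Meas.* 75.

Gottlieb, D. H. (1966). A certain class of incidence matrices. *Proc. Amer. Math. Soc.* 17.

Gu, Y. and Xu, G. (2020). Partial identifiability of restricted latent class models. *Ann. Statist.* 48. arXiv:1803.04353.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 18.

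Liese, F., Meister, A., and Kappus, J. (2019). Strong Gaussian approximation of the mixture Rasch model. *Bernoulli* 25. arXiv:1612.07030.

Lindsay, B., Clogg, C. C., and Grego, J. (1991). Semiparametric estimation in the Rasch model and related exponential response models, including a simple latent class model for item analysis. *J. Amer. Statist. Assoc.* 86.

Massarenti, A. and Mella, M. (2024). Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.* 173.

Mislevy, R. J. and Verhelst, N. (1990). Modeling item responses when different subjects employ different solution strategies. *Psychometrika* 55.

Rado, R. (1942). A theorem on independence relations. *Quart. J. Math.* 13.

Rasch, G. (1960). *Probabilistic Models for Some Intelligence and Attainment Tests*. Danish Institute for Educational Research.

Rost, J. (1990). Rasch models in latent classes: An integration of two approaches to item analysis. *Appl. Psychol. Meas.* 14.

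Tahmasebi, B., Motahari, S. A., and Maddah-Ali, M. A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.

Taveira Blomenhofer, A. and Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34.

Zhao, Z., Piech, P., and Xia, L. (2016). Learning mixtures of Plackett-Luce models. *Proc. ICML*. arXiv:1603.07323.
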